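\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm,natbib}
\usepackage[shortlabels]{enumitem}
\DeclareMathOperator{\E}{E}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title[Procurement Auction Failure: A Tangent-Line Proof]{Procurement Auction Failure under Informative Signals:\\ A Tangent-Line Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a simpler proof of the result of Ma, Marmer, and Xu that compares bid requirements with reserve prices as signals become perfectly informative. Bidders are symmetric and risk-neutral. Their costs are independent, have a continuous and strictly increasing distribution function on a compact interval, and are stochastically increasing in their signals. We obtain the marginal entrant's limiting profit under both formats from one tangent-line inequality for the copula of costs and signals. Under a two-bid requirement, the inequality also bounds that bidder's revenue uniformly in the entry probability. For a fixed number of potential bidders and a positive entry cost, the bound rules out every symmetric cutoff equilibrium with positive entry once signals are sufficiently informative.

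\vspace{1ex}
{\footnotesize\noindent\textsc{Keywords}: Procurement auctions; bid requirements; reserve price; endogenous entry; copulas}

{\footnotesize\noindent\textsc{JEL Classification}: D44; D82; H57}
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A public buyer who fears overpaying can refuse to award a contract on a single bid, or can cap the price. Either rule may leave the project without a contractor. \citet{MMX}, henceforth MMX, compare the two rules in a symmetric first-price auction where firms observe a signal of their cost before deciding whether to pay an entry cost. Low signals are ``good news'': they indicate stochastically lower costs. Firms therefore enter when their signal falls below a cutoff.

The main theoretical result of MMX is their Proposition 4.1, which concerns the marginal entrant, whose signal equals the cutoff. Fix the number of potential bidders and let signals become perfectly informative. Under a bid requirement, the marginal entrant's expected revenue tends to zero. Under a reserve price, it tends to the revenue in the model of \citet{Samuelson}, which can be positive. The explanation, which MMX credit to a referee, is that a perfectly informed marginal entrant wins only when bidding alone, and the bid requirement cancels exactly those auctions.

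This paper proves both parts of that result, under assumptions implied by those of MMX, from one inequality. Let $C$ be the copula of costs and signals, and let $C_2$ be its derivative in the second argument. The good news condition says that $C(x,\cdot)$ is concave. Its graph therefore lies below the tangent at the cutoff $p$:
\begin{equation}\label{eq:tangent}
C(x,x)\leq C(x,p)+C_2(x,p)(x-p).
\end{equation}
Rearranged, this inequality bounds the probability that the marginal entrant has a cost below the $x$-quantile while a given rival enters with a cost above it. The bound is $x-C(x,x)$, which involves neither a derivative nor the cutoff and vanishes as signals become perfect.

The only earlier proof we know is that of MMX. It passes from the convergence of the copulas to the convergence of their derivatives, and then takes a limit under the integral. The first step is stated there without proof. It is valid off the diagonal, by a theorem on sequences of concave functions \citep[Theorem 24.5]{Rockafellar}. The outcome is a limit for each fixed cutoff. To conclude that entry stops, one needs a further argument for uniformity in the cutoff, because an equilibrium cutoff moves with signal informativeness. Inequality \eqref{eq:tangent} replaces both the convergence theorem and the uniformity argument. For the bid requirement we take no limit of derivatives at all. For the reserve price we follow MMX in integrating a pointwise limit, which can now be read off the same inequality.

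We also shorten the proof of their Proposition 3.2. It states that, if the copula density is bounded away from zero, the marginal entrant's profit under a bid requirement is strictly decreasing in the cutoff on $[\varepsilon,1]$ for all large numbers $n$ of potential bidders. MMX use a uniform asymptotic expansion of an integral, proved in their online Supplement. We use one term of the binomial theorem, and find that $\varepsilon$ can be taken of order $1/n$.

Our paper builds on the literature on auctions with costly entry. \citet{Samuelson} and \citet{LS} treat the polar cases of perfect signals and no signals. The intermediate model is due to \citet{Ye}, \citet{MSX}, and \citet{GL}. The two formats, the profit formulas, and the limits below are those of MMX. Our paper is also related to work on copulas that are concave in one argument. \citet[Proposition 3.6]{SS} show that, in this class, uniform convergence is equivalent to almost everywhere convergence of the partial derivatives. Their Lemma 5.4 links the partial derivative to $x-C(x,x)$ in the special case of idempotent copulas. The integral of $x-C(x,x)$ is an affine function of Spearman's footrule; see \citet{Rockel}. Tangent lines are the standard tool behind convergence results for concave functions. Our contribution is the choice of tangent and the rearrangement that turns it into a revenue bound. The proofs rely on none of these results.

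Section \ref{sec:model} sets out the model. Section \ref{sec:signals} states and discusses the main result, and Section \ref{sec:n} treats auctions with many potential bidders. The proofs are in the Appendix.

\section{Model and auction formats}\label{sec:model}

\subsection{Model}

There are $n\geq2$ risk-neutral potential bidders. Each has a private cost $V$ with distribution function $F$ and a private signal $S$, normalized to be uniform on $[0,1]$. The pairs $(V,S)$ are independent across bidders, with
\[
\Pr[V\leq v,\ S\leq s]=C(F(v),s)
\]
for a copula $C$. After observing $S$, a bidder may pay $\kappa>0$ to learn $V$ and submit a sealed bid. Entrants do not observe how many rivals have entered.

\begin{assumption}\label{a:main}
\begin{enumerate}[(i)]
\item[]
\item For every $x\in[0,1]$, the function $C(x,\cdot)$ is concave on $[0,1]$ and has a derivative $C_2(x,\cdot)$, one-sided at the endpoints.
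\item $F$ is continuous and strictly increasing on $[\underline v,\overline v]$, with $F(\underline v)=0$ and $F(\overline v)=1$.
\end{enumerate}
\end{assumption}

MMX impose more: a three times continuously differentiable copula, a strictly negative second derivative in the signal, and a cost density bounded away from zero. The conditional distribution function of $V$ given $S=s$ is $C_2(F(\cdot),s)$. We use two elementary properties of all copulas \citep[Section 2.2]{Nelsen}:
\begin{equation}\label{eq:copula}
0\leq C(x,y)\leq\min\{x,y\},\qquad 0\leq C_2(x,y)\leq1.
\end{equation}

We consider symmetric cutoff equilibria, in which a bidder enters when $S\leq p$. A given rival then fails to undercut an entrant with cost $v$ with probability
\[
\Lambda(v\mid p)\coloneqq1-C(F(v),p).
\]
The marginal entrant has signal $s=p$. A cutoff $p>0$ can be an equilibrium only if this bidder's expected profit is nonnegative, and $p=0$ only if it is nonpositive.

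\subsection{Bid requirement format}

Here the lowest bid wins, provided that at least two bids are submitted. An entrant with cost $v$ wins with probability
\[
H(v\mid p,n)\coloneqq\Lambda^{n-1}(v\mid p)-(1-p)^{n-1}\geq0.
\]
By the envelope formula for first-price auctions \citep[Section 2.3]{Krishna}, this entrant expects to earn $\int_v^{\overline v}H(u\mid p,n)\,du$. Averaging over $V$ given $S=s$ and changing the order of integration gives the expected profit from entry:
\begin{equation}\label{eq:Pi_bid}
\Pi(p,n,\kappa,s)=\int_{\underline v}^{\overline v}C_2(F(v),s)H(v\mid p,n)\,dv-\kappa.
\end{equation}
As in MMX, we call the integral the expected revenue. It is nonincreasing in $s$ by concavity. It vanishes at $p=0$, so zero entry is always an equilibrium.

\subsection{Reserve price format}

Here the lowest bid wins, provided that it does not exceed a reserve price $r\in[\underline v,\overline v]$. An entrant with cost $v\leq r$ wins with probability $\Lambda^{n-1}(v\mid p)$ and expects to earn $\int_v^r\Lambda^{n-1}(u\mid p)\,du$. The same averaging gives
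\begin{equation}\label{eq:Pi_res}
\Pi(p,n,\kappa,r,s)=\int_{\underline v}^{r}C_2(F(v),s)\Lambda^{n-1}(v\mid p)\,dv-\kappa.
\end{equation}
Equations \eqref{eq:Pi_bid} and \eqref{eq:Pi_res} agree with (3.5) and (3.8) in MMX.

\section{Role of signal informativeness}\label{sec:signals}

Let the copula depend on an informativeness parameter $\theta$, with $F$ held fixed, and define
\[
\Delta(\theta)\coloneqq\int_{\underline v}^{\overline v}\big(F(v)-C(F(v),F(v);\theta)\big)\,dv.
\]
The following result is Proposition 4.1 of MMX, with a bound added in part (a).

\begin{proposition}\label{p:main}
Suppose that Assumption \ref{a:main} holds for every $\theta$, and that $\lim_{\theta\uparrow\infty}C(x,y;\theta)=\min\{x,y\}$ for all $x,y\in[0,1]$. Fix $n\geq2$.
\begin{enumerate}[(a)]
\item Under the bid requirement format, for all $\theta$ and all $p\in[0,1]$,
\begin{equation}\label{eq:bound}
0\leq\Pi(p,n,\kappa,p;\theta)+\kappa\leq(n-1)\Delta(\theta).
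\end{equation}
Moreover, $\Delta(\theta)\to0$, so that $\lim_{\theta\uparrow\infty}\Pi(p,n,\kappa,p;\theta)=-\kappa$ uniformly in $p$.
\item Under the reserve price format, for every $p\in[0,1]$,\footnote{The formula extends to $r>\overline v$: raising $r$ above $\overline v$ adds $(r-\overline v)(1-p)^{n-1}$ to both sides.}
\[
\lim_{\theta\uparrow\infty}\Pi(p,n,\kappa,r,p;\theta)=\mathbbm1(F(r)\geq p)\,(r-F^{-1}(p))(1-p)^{n-1}-\kappa.
\]
\end{enumerate}
\end{proposition}

Part (a) shows that the marginal entrant makes a loss at every cutoff once $(n-1)\Delta(\theta)<\kappa$, which holds for all large $\theta$. Zero entry is then the only symmetric cutoff equilibrium, and the auction fails with probability one. Part (b) gives the limit $r-\underline v-\kappa$ at $p=0$. Thus, if $\kappa<r-\underline v$, zero entry is not an equilibrium of the reserve price format for any sufficiently large $\theta$.

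The bound has a simple meaning. The integrand of $\Delta(\theta)$ equals $\Pr[V\leq v<F^{-1}(S)]$, and $F^{-1}(S)$ has the same distribution as $V$. Hence
\[
\Delta(\theta)=\E\big[\max\{F^{-1}(S)-V,0\}\big]=\tfrac12\E\big|V-F^{-1}(S)\big|.
\]
Under a bid requirement, each rival therefore adds at most half the mean absolute error of the signal, measured in units of cost, to the marginal entrant's revenue.

As an illustration, MMX estimate a Frank copula, for which, when $\theta>0$,
\[
e^{-\theta C(x,x;\theta)}=1-\frac{(1-e^{-\theta x})^2}{1-e^{-\theta}}\leq1-(1-e^{-\theta x})^2\leq2e^{-\theta x}.
\]
It follows that $x-C(x,x;\theta)\leq(\log2)/\theta$, so entry stops under the bid requirement whenever $\theta>(n-1)(\overline v-\underline v)(\log2)/\kappa$. This condition is only sufficient. In their application, MMX find numerically that entry stops at a much lower level of informativeness.

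\section{Role of the number of potential bidders}\label{sec:n}

We now hold the copula fixed. Under the bid requirement format, a higher cutoff makes cancellation less likely but also strengthens competition. The next result shows that the second effect dominates outside an interval of length $O(1/n)$.

\begin{proposition}\label{p:n}
Suppose that Assumption \ref{a:main} holds and that $C$ has a density bounded below by $m>0$ on $[0,1]^2$. Let
\[
M\coloneqq\frac{\overline v-\underline v}{m^3\int_{\underline v}^{\overline v}F^2(v)(1-F(v))\,dv}.
\]
If $n>M+2$, then $p\mapsto\Pi(p,n,\kappa,p)$ is strictly decreasing on $[M/(n-2),1]$.
\end{proposition}

In particular, for any $\varepsilon\in(0,1)$, the function is strictly decreasing on $[\varepsilon,1]$ as soon as $n>2+M/\varepsilon$. This is Proposition 3.2 of MMX with an explicit threshold for $n$.

\section{Conclusion}

Under the good news condition, the marginal entrant's revenue in an auction that requires two bids is controlled by the diagonal of the copula alone. Whether entry must stop can therefore be checked, conservatively, without computing an equilibrium. Locating the exact level of informativeness at which it stops still requires the whole copula.

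\appendix
\section{Proofs of the main results}

In both proofs, for given $v$ and $p$, we write
\[
x\coloneqq F(v),\qquad c\coloneqq C(x,p),\qquad a\coloneqq C_2(x,p),
\]
so that $\Lambda=1-c$ and $H=(1-c)^{n-1}-(1-p)^{n-1}$. Dependence on $\theta$ is suppressed.

\begin{proof}[Proof of Proposition \ref{p:main}]
Let $d\coloneqq x-C(x,x)$. Then $0\leq d\leq1$, and $d\to0$ as $\theta\uparrow\infty$. By concavity, $C(x,x)\leq c+a(x-p)$, which rearranges to
\begin{equation}\label{eq:key}
a(p-c)+(1-a)(x-c)\leq d.
\end{equation}
Both terms on the left are nonnegative by \eqref{eq:copula}, so each is at most $d$.

For part (a), the slope of $t\mapsto t^{n-1}$ on $[0,1]$ is at most $n-1$. Therefore,
\begin{equation}\label{eq:aH}
0\leq aH\leq(n-1)\,a(p-c)\leq(n-1)\,d.
\end{equation}
Integrating over $v$ gives \eqref{eq:bound}, and $\Delta(\theta)\to0$ by bounded convergence.

For part (b), since $c\leq\min\{x,p\}$, inequality \eqref{eq:key} gives $a\leq d/(p-x)$ if $x<p$, and $1-a\leq d/(x-p)$ if $x>p$. Together with \eqref{eq:aH}, this shows that the integrand in \eqref{eq:Pi_res} satisfies
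\[
a\Lambda^{n-1}=aH+a(1-p)^{n-1}\to\mathbbm1\big(v>F^{-1}(p)\big)(1-p)^{n-1}
\]
for every $v\neq F^{-1}(p)$. The integrand lies in $[0,1]$, so integrating the limit over $[\underline v,r]$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:n}]
The density bound gives $C_2(x,y)\geq mx$ for all $y$, and
\[
p-c=\Pr[F(V)>x,\ S\leq p]\geq mp(1-x).
\]
Keeping one term in the binomial expansion of $\big((1-p)+(p-c)\big)^{n-2}$, we have $\Lambda^{n-2}\geq(n-2)(1-p)^{n-2}(p-c)$. Hence, for any fixed signal $s$,
\begin{align*}
C_2(x,s)\frac{\partial H}{\partial p}
&=(n-1)\,C_2(x,s)\big((1-p)^{n-2}-a\Lambda^{n-2}\big)\\
&\leq(n-1)(1-p)^{n-2}\big(1-(n-2)\,p\,m^3x^2(1-x)\big),
\end{align*}
where we used $C_2(x,s)\leq1$ in the first term and the lower bounds in the second. Since $|\partial H/\partial p|\leq n-1$, we may differentiate \eqref{eq:Pi_bid} under the integral to obtain
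\[
\frac{\partial\Pi(p,n,\kappa,s)}{\partial p}\leq(n-1)(1-p)^{n-2}(\overline v-\underline v)\left(1-\frac{(n-2)p}{M}\right).
\]
The right side is negative for $M/(n-2)<p<1$. Profit is continuous in $p$ and nonincreasing in $s$, so for $M/(n-2)\leq p<p'\leq1$,
\[
\Pi(p',n,\kappa,p')\leq\Pi(p',n,\kappa,p)<\Pi(p,n,\kappa,p).\qedhere
\]
\end{proof}

\end{document}
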